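\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\alg}{\textup{Hold-LP}}

\title{Minimax Regret of Non-Stationary Restless Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-stationary restless multi-armed bandit (RMAB), the transition kernels of $N$ arms with $S$ states each drift within a variation budget $B$. Hung, Hsieh and Wang state an $\tO(N^2S^{1/2}B^{1/4}T^{3/4})$ bound on a Lagrangian regret, assuming bounded multipliers and a floor on the non-zero transition probabilities. We determine the minimax rate of the same regret without either assumption. For a fixed discount factor, $T\ge S^4$ and $B\le NT/S^5$, the rate is $\widetilde\Theta(N^{3/4}S^{1/4}B^{1/4}T^{3/4}+NS^{1/3}T^{2/3})$. It drops to $\widetilde\Theta(N^{2/3}S^{1/3}B^{1/3}T^{2/3}+N\sqrt{ST})$ when the optimal multiplier does not depend on the state. One polynomial-time algorithm attains both rates, and the optimal rate in every intermediate case. We also prove that no algorithm attains them without prior knowledge of $B$.
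\end{abstract}

\section{Introduction}
An RMAB models the allocation of a scarce resource among $N$ Markov decision processes (MDPs), all of which keep moving whether or not they are served~\cite{whittle}. In applications such as patient outreach and wireless scheduling, the dynamics must be learned from a single trajectory while they change.

Hung, Hsieh and Wang~\cite{hung} formalized this problem. At each step they freeze the current kernels, policy and optimal Lagrange multiplier, and charge the learner the resulting gap in discounted value. Their main theorem bounds the total by $\tO(N^2S^{1/2}B^{1/4}T^{3/4})$. The hidden factors involve a bound $U_\lambda$ on the multipliers and the inverse of the smallest non-zero transition probability $p_{\min}$. For episodic problems the faster rate $B^{1/3}T^{2/3}$ is known~\cite{mao,weiluo,shisher}. This leaves a question open:
\begin{quote}
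\centering\emph{What is the optimal regret of a non-stationary RMAB without resets, and which feature of the instance determines it?}
\end{quote}

The answer depends on the \emph{multiplier spread} $\kappa$, which measures how much the optimal multiplier varies with the joint state. Put
\begin{equation}\label{eq:eps}
\varepsilon=\max\Big\{\Big(\frac{SB}{NT}\Big)^{1/3},\ \Big(\frac ST\Big)^{1/2},\ \Big(\frac{\kappa SB}{NT}\Big)^{1/4},\ \Big(\frac{\kappa S}{T}\Big)^{1/3}\Big\}.
\end{equation}
We prove an upper bound of $\tO(NT(\varepsilon+S\varepsilon^2))$ and a lower bound of $\Omega(NT\min\{1,\varepsilon\})$. Throughout, asymptotic notation treats the discount factor as a constant. Table~\ref{tab} shows the two extreme cases.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Condition & Regret & Lower bound\\
\midrule
\cite{hung} & $U_\lambda$, $p_{\min}$ & $N^2S^{1/2}B^{1/4}T^{3/4}$ & none\\
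This paper & none & $N^{3/4}S^{1/4}B^{1/4}T^{3/4}+NS^{1/3}T^{2/3}$ & matching\\
This paper & $\kappa=0$ & $N^{2/3}S^{1/3}B^{1/3}T^{2/3}+N\sqrt{ST}$ & matching\\
\bottomrule
\end{tabular}
\caption{Bounds on the regret of~\cite{hung}, up to logarithms, for $T\ge S^4$ and $B\le NT/S^5$.}\label{tab}
\end{table}

Two ideas drive the upper bound.
\begin{itemize}
\item \textbf{Randomized holding.} The regret evaluates a whole policy, but a learner who replans at every step executes only its first action. We occasionally hold a plan for a geometric time, which produces the data needed to evaluate it. Holding costs order $\kappa$ per arm and step.
\item \textbf{Comparing Bellman gaps.} We bound the true Bellman gaps of a plan inside the empirical model. The gaps are non-negative, so the bound transfers to the true model at the price of a constant factor and a lower-order term. This avoids $p_{\min}$ and gives the optimal dependence on $N$ and $S$.
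\end{itemize}

The lower bound shows that the cost of holding is unavoidable. In particular, stationary instances can force regret $\Omega(T^{2/3})$, so the $\sqrt T$ rate stated in~\cite{hung} for $B=0$ needs a further hypothesis such as $\kappa=0$.

\section{Related Work}
\paragraph{Offline RMABs.} The Lagrangian relaxation is due to Whittle~\cite{whittle}; see~\cite{adelman} for discounted problems. It is known that the optimal multiplier depends on the initial state, and that solutions of constrained MDPs can be time-inconsistent~\cite{adelman,haviv}. We quantify what this costs a learner.

\paragraph{Online learning in MDPs.} Under a variation budget, Cheung et al.~\cite{cheung} obtain $B^{1/4}T^{3/4}$ for communicating MDPs, and Mao et al.~\cite{mao} obtain $B^{1/3}T^{2/3}$ for episodic MDPs. Wei and Luo~\cite{weiluo} reach $B^{1/3}T^{2/3}$ without knowing $B$, both for episodic MDPs and for communicating MDPs of known diameter. On the joint MDP of an RMAB, these bounds are exponential in $N$.

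We borrow several tools. Periodic restarts and blockwise lower bounds come from Besbes et al.~\cite{besbes}, and linear programs with exploration bonuses from Efroni et al.~\cite{efroni}. Concentrating only against optimal value functions, with a multiplicative bound for the remainder, follows Azar et al.~\cite{azar}. A grid over multipliers appears in Vaswani et al.~\cite{vaswani}. Xu et al.~\cite{xu} replan at geometric times in environments without resets. Our first lower bound embeds a game with a costly revealing action, the standard source of $T^{2/3}$ rates in partial monitoring~\cite{cbls}.

\paragraph{Online learning in RMABs.} Wang et al.~\cite{wang} bound a Lagrangian regret for stationary episodic RMABs. Apart from~\cite{hung}, the closest work is by Shisher et al.~\cite{shisher}, who obtain $\sum_i\tO(B_i^{1/3}T^{2/3})$ for known per-arm budgets $B_i$. Their problem is episodic, the drift is at most $B_i/T$ per episode, and every state-action pair must be visited with positive probability in every episode. They also evaluate the learner at its own multiplier, so their regret differs from the one studied here. Li et al.~\cite{li} treat piecewise-stationary restless bandits by change detection. We know of no earlier lower bound for the regret of~\cite{hung}.

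\section{Problem Statement}
\subsection{Non-Stationary Restless Bandits}
There are $N$ arms, a horizon $T\ge3$, an activation budget $1\le K\le N$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Arm $i$ has a state space $\cS$ of size $S$, actions $0$ (passive) and $1$ (active), and a known reward $R_i(s,a)\in[0,1]$. Its kernels $P_{1,i},\dots,P_{T,i}$ are unknown and fixed in advance.

\paragraph{Variation budget.} The kernels satisfy $\sum_{t<T}\sum_iB_{t,i}\le B$, where
\[
B_{t,i}=\max_{s,a}\|P_{t+1,i}(\cdot|s,a)-P_{t,i}(\cdot|s,a)\|_1 .
\]

\paragraph{Policies.} At time $t$ the learner observes $\bs_t=(s_{t,i})_i$ and chooses a product $\pi_t=(\pi_{t,i})_i$ of stationary randomized policies. Independently across arms, $a_{t,i}\sim\pi_{t,i}(\cdot|s_{t,i})$ and $s_{t+1,i}\sim P_{t,i}(\cdot|s_{t,i},a_{t,i})$.

\subsection{Optimal Policy and Regret}
For one arm with a fixed kernel $P$ and policy $\pi$, let $J_P^\pi[f](s)=\E[\sum_{h\ge0}\gamma^hf(s_h,a_h)\mid s_0=s]$. We write $a$ for the function $(s,a)\mapsto a$, and $Pu(s,a)=\sum_{s'}P(s'|s,a)u(s')$. Telescoping gives, for every $u:\cS\to\mathbb R$,
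\begin{equation}\label{eq:tele}
J_P^\pi[f]-u=J_P^\pi[f+\gamma Pu-u].
\end{equation}
The Lagrangian value and the dual function at time $t$ are
\[
V^\pi_{t,\lambda}(\bs)=\lambda KH+\sum_iJ^{\pi_i}_{P_{t,i}}[R_i-\lambda a](s_i),\qquad D_t(\bs,\lambda)=\max_\pi V^\pi_{t,\lambda}(\bs).
\]
Fix a minimizer $\lambda_t^*(\bs)$ of $D_t(\bs,\cdot)$ over $\lambda\ge0$. The regret of~\cite[Eq.~(7)]{hung} is
\begin{equation}\label{eq:reg}
\Reg(T)=\sum_{t=1}^TX_t\big(\pi_t,\bs_t,\lambda_t^*(\bs_t)\big),\qquad X_t(\pi,\bs,\lambda)=D_t(\bs,\lambda)-V^\pi_{t,\lambda}(\bs).
\end{equation}
An instance has \emph{spread at most $\kappa$} if $|\lambda_t^*(\bs)-\lambda_t^*(\bs')|\le\kappa$ for all $t,\bs,\bs'$. This does not restrict how the multiplier changes with $t$. By Lemma~\ref{lem:mult}, every instance has spread at most $H$.

\begin{remark}
The min--max problem in~\cite[Eq.~(6)]{hung} leaves its state unspecified. The proof of their Lemma~5.7 uses the current state $\bs_t$, as we do. Reading it as requiring one multiplier for all states gives our case $\kappa=0$.
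\end{remark}

\begin{remark}\label{rem:cap}
Like the threshold policy analyzed in~\cite{hung}, our policies are subject to the budget only through the relaxation. This is necessary for the regret~\eqref{eq:reg}. Take $K=1$, $\gamma=3/4$, and two arms moving together around a deterministic $3$-cycle. Activation earns $1$ at one marked state, and all other rewards are $0$. Since $2/(1-\gamma^3)<KH$, the multiplier is always $0$. A learner limited to one activation per step, even in expectation, then loses at least $1$ at every third step, although it may know the kernels.
\end{remark}

\section{Methodology}
Our algorithm, \alg, takes an epoch length $W\in[T]$, a holding probability $\rho\in(0,1]$ and a confidence level $\delta\in(0,1)$. Let
\[
\iota=\log(40NS^2HT^3/\delta),\qquad L=\lceil H\log T\rceil,
\]
so that $\gamma^L\le1/T$ and $L\le H\iota$.

\subsection{Restarted Estimates with UCB}
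Time is cut into epochs of $W$ steps, the last possibly shorter. At time $\tau$, let $n_{\tau,i}(s,a)$ count the earlier visits of arm $i$ to $(s,a)$ in the current epoch. Let $\hat P_{\tau,i}(\cdot|s,a)$ be the empirical law of the next state over these visits, or the uniform law if there were none. Define
\[
b(n)=H\min\{1,\sqrt{\iota/n}\},\qquad\psi(n)=\min\{1,2LS\iota/n\},
\]
with $b(0)=H$ and $\psi(0)=1$. The bonus is $b_i(s,a)=b(n_{\tau,i}(s,a))$. The analysis also uses $\psi_i(s,a)=\psi(n_{\tau,i}(s,a))$.

\subsection{Optimistic Planning and Randomized Holding}
At a planning time $\tau$ we solve a linear program in $2NS$ variables $x_i(s,a)\ge0$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\sum_{i,s,a}x_i(s,a)\big(R_i(s,a)+b_i(s,a)\big)\\
\text{subject to}\quad&\sum_ax_i(s',a)=\mathbf 1\{s'=s_{\tau,i}\}+\gamma\sum_{s,a}\hat P_{\tau,i}(s'|s,a)x_i(s,a)\quad\text{for all }i,s',\\
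&\sum_{i,s}x_i(s,1)\le KH .
\end{aligned}
\end{equation}
The all-passive policy shows that it is feasible. The \emph{plan} is $\sigma_i(a|s)\propto x_i(s,a)$, taken passive where both entries vanish. The equality constraints describe exactly the discounted occupancy measures of stationary policies, and $x_i$ is that of $\sigma_i$~\cite[Section~6.9]{puterman}. Hence
\[
\hat J_i[f]:=J^{\sigma_i}_{\hat P_{\tau,i}}[f](s_{\tau,i})=\sum_{s,a}x_i(s,a)f(s,a).
\]
The \emph{excess} of the plan, $\mathrm{ex}_\tau=(\sum_iJ^{\sigma_i}_{P_{\tau,i}}[a](s_{\tau,i})-KH)_+$, is its violation of the relaxed budget under the true kernels.

\begin{algorithm}[h]
\caption{\alg}
\begin{algorithmic}[1]
\FOR{each epoch}
\STATE Discard all data and let $\tau$ be the first step of the epoch.
\WHILE{$\tau$ lies in the epoch}
\STATE Compute the plan $\sigma$ from~\eqref{eq:lp}.
\STATE Draw $\zeta_\tau\sim\mathrm{Bernoulli}(\rho)$. If $\zeta_\tau=0$, set $G_\tau=1$.
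\STATE If $\zeta_\tau=1$, draw $G_\tau\in[L]$ with $\Pr(G_\tau>h\mid\zeta_\tau=1)=\gamma^h$ for $0\le h<L$.
\STATE Play $\pi_t=\sigma$ for $G_\tau$ steps, or until the epoch ends. Set $\tau\leftarrow\tau+G_\tau$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Main Results}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\begin{theorem}[Upper bound]\label{thm:up}
Consider any instance with variation at most $B$ and spread at most $\kappa$, and let
\[
\Phi=NT\sqrt{\frac S{\rho W}}+\frac{NTS^2}{\rho W}+WB.
\]
With probability at least $1-\delta$, \alg{} satisfies
\[
\Reg(T)\lesssim H^2\rho\kappa NT+H^4\iota^4\Phi\qquad\text{and}\qquad\sum_{\text{planning times }\tau}\mathrm{ex}_\tau\lesssim H^3\iota^3\sqrt S\,\Phi .
\]
If $\varepsilon\le1$ in~\eqref{eq:eps}, the choice $\rho=\min\{1,\varepsilon/\kappa\}$ (with $\rho=1$ for $\kappa=0$) and $W=\lceil S/(\rho\varepsilon^2)\rceil$ gives
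\[
\Reg(T)\lesssim H^4\iota^4\,NT(\varepsilon+S\varepsilon^2).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
Let $S\ge4$, $K=\lfloor N/3\rfloor\ge H$, $B\ge0$ and $\kappa\in[0,1]$. For every learner, even one that knows $B$ and $\kappa$, some instance with variation at most $B$ and spread at most $\kappa$ has
\[
\E\,\Reg(T)\gtrsim\gamma^2(1-\gamma)\,NT\min\{1,\varepsilon\}.
\]
Its multipliers are at most $1$ and its non-zero transition probabilities are at least $1/S$.
\end{theorem}

\begin{theorem}[No adaptation to $B$]\label{thm:adapt}
Let $S=k+3\ge4$ and $r\ge1$, and suppose that $B_r:=6k(32r/\gamma)^{1+1/k}\le T$. Suppose a learner has $\E\,\Reg(T)\le r$ on every stationary instance with spread $0$. Then it has $\E\,\Reg(T)\ge\gamma(1-\gamma)T/32$ on some instance with spread $0$ and variation at most $B_r$.
\end{theorem}

The proofs are in Appendices~\ref{app:up}, \ref{app:low} and~\ref{app:adapt}.

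\begin{remark}
If $T\ge S^4$, $B\le NT/S^5$ and $\kappa\le H$, then $S\varepsilon\le H^{1/3}$. Theorems~\ref{thm:up} and~\ref{thm:low} then match up to logarithms and powers of $H$. (For $\kappa>1$, apply the lower bound with spread $1$. For $\varepsilon>1$, use the trivial bound $2NH^2T$ from Lemma~\ref{lem:mult}.) Table~\ref{tab} follows by taking $\kappa=H$, which is always valid, and $\kappa=0$. Outside this range, one can tune with $S^2$ in place of $S$ in $\varepsilon$ and $W$. This gives $\tO(N^{3/4}S^{1/2}B^{1/4}T^{3/4}+NS^{2/3}T^{2/3})$ on every instance.
\end{remark}

\begin{remark}
Take $B=0$, $\kappa=1$, $S=4$, $N=6$ and $\gamma=1/2$. Theorem~\ref{thm:low} gives regret $\Omega(T^{2/3})$ on instances that satisfy both assumptions of~\cite{hung}. So the $\tO(\sqrt T)$ bound of their Remark~5.3 cannot hold when the multiplier is taken at the current state. There is a gap at the end of the proof of their Lemma~5.9: it expands the value of $\pi_t$ along the observed trajectory, although later actions come from $\pi_{t+1},\pi_{t+2},\dots$. Our proofs use no result of~\cite{hung}.
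\end{remark}

\begin{remark}
For $S=6$, Theorem~\ref{thm:adapt} says that stationary regret $\tO(T^{2/3})$ forces linear regret at a budget $B=\tO(T^{8/9})$. Hence the prior-free guarantees of~\cite{weiluo} have no analogue in this model.
\end{remark}

\subsection{Proof Sketch}
We first express the regret through per-arm Bellman gaps (Lemma~\ref{lem:mult}). In the empirical model, the gaps of a plan are bounded by its bonuses (Lemma~\ref{lem:sub}). Held plans collect enough data for the bonuses to have a small sum (Lemma~\ref{lem:count}). Lemma~\ref{lem:plan} connects the two by passing to the true model.

Define the optimal per-arm values and the Bellman gaps by
\[
v^\lambda_{t,i}=\max_\pi J^\pi_{P_{t,i}}[R_i-\lambda a],\qquad g^\lambda_{t,i}=v^\lambda_{t,i}-R_i+\lambda a-\gamma P_{t,i}v^\lambda_{t,i}\ \ge0 .
\]
The first lemma shows in particular that the multipliers are bounded automatically.

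\begin{lemma}\label{lem:mult}
Each $v^\lambda_{t,i}(s)$ lies in $[0,H]$. As a function of $\lambda$ it is non-increasing, $H$-Lipschitz and constant on $[H,\infty)$. Moreover $\lambda_t^*(\bs)\le H$. For $\lambda\in[0,H]$ we have $g^\lambda_{t,i}\le2H$ and
\begin{equation}\label{eq:gap}
X_t(\pi,\bs,\lambda)=\sum_iJ^{\pi_i}_{P_{t,i}}[g^\lambda_{t,i}](s_i)\in[0,2NH^2],
\end{equation}
and $X_t$ is $NH$-Lipschitz in $\lambda$.
\end{lemma}

For a given epoch, let $\Delta_i$ be the sum of $B_{t,i}$ over all $t$ such that $t$ and $t+1$ lie in the epoch, and let $\Delta=\sum_i\Delta_i$. Let $\cF_\tau$ be the history at a planning time $\tau$, just before $\zeta_\tau$ is drawn. Call the plan at $\tau$ \emph{accurate} if, for every $t$ in its epoch, every $i$ and every state-action pair,
\begin{align}
|(\hat P_{\tau,i}-P_{t,i})v^\lambda_{t,i}|&\le b_i+H\Delta_i&&\text{for all }\lambda\ge0,\label{eq:c1}\\
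|(\hat P_{\tau,i}-P_{t,i})u|&\le\tfrac1{2L}P_{t,i}u+\|u\|_\infty(\psi_i+\Delta_i)&&\text{for all }u\ge0,\label{eq:c2}\\
|(\hat P_{\tau,i}-P_{t,i})u|&\le\sqrt S\,b_i+H\Delta_i&&\text{for all }0\le u\le H.\label{eq:c3}
\end{align}
The kernels are fixed in advance, so accuracy is $\cF_\tau$-measurable.

\begin{lemma}\label{lem:good}
With probability at least $1-3\delta/4$, every plan is accurate.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:useful}.

\subsection{Regret Substitution}
\begin{lemma}\label{lem:sub}
Let the plan at $\tau$ be accurate, let $t$ lie in its epoch, and put $\mu=\lambda^*_t(\bs_\tau)$. Then
\[
\sum_i\hat J_i[g^\mu_{t,i}]\le2\sum_i\hat J_i[b_i]+2H^2\Delta .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:tele}, for every policy $\pi$ and every $\lambda\ge0$,
\begin{equation}\label{eq:opt}
J^\pi_{\hat P_{\tau,i}}[R_i+b_i-\lambda a]-v^\lambda_{t,i}=J^\pi_{\hat P_{\tau,i}}\big[b_i+\gamma(\hat P_{\tau,i}-P_{t,i})v^\lambda_{t,i}-g^\lambda_{t,i}\big].
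\end{equation}
By~\eqref{eq:c1}, $b_i+\gamma(\hat P_{\tau,i}-P_{t,i})v^\lambda_{t,i}$ lies between $-H\Delta_i$ and $2b_i+H\Delta_i$. If $\pi$ uses only actions with $g^\lambda_{t,i}=0$, then~\eqref{eq:opt} is therefore at least $-H^2\Delta_i$. Let $\hat U$ be the value of~\eqref{eq:lp}. Linear programming duality for its last constraint gives
\[
\hat U=\min_{\lambda\ge0}\Big\{\lambda KH+\sum_i\max_\pi J^\pi_{\hat P_{\tau,i}}[R_i+b_i-\lambda a](s_{\tau,i})\Big\}\ge D_t(\bs_\tau,\mu)-H^2\Delta .
\]
On the other hand, feasibility of the plan and~\eqref{eq:opt} with $\pi=\sigma_i$ give
\[
\hat U\le\mu KH+\sum_i\hat J_i[R_i+b_i-\mu a]\le D_t(\bs_\tau,\mu)+\sum_i\hat J_i[2b_i-g^\mu_{t,i}]+H^2\Delta .
\]
Comparing the two displays proves the claim.
\end{proof}

\subsection{Counting Visits of Held Plans}
Call the plan at $\tau$ \emph{full} if $\tau+L-1$ lies in its epoch. For a full plan, let $(\tilde s_{h,i},\tilde a_{h,i})_h$ be a trajectory that starts at $s_{\tau,i}$ and follows $\sigma_i$ under the true kernels $P_{\tau,i},\dots,P_{\tau+L-1,i}$. Define
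\begin{gather*}
A_i[f]=\E\Big[\sum_{h<L}\gamma^hf(\tilde s_{h,i},\tilde a_{h,i})\Bigm|\cF_\tau\Big],\qquad\xi_i=A_i[\psi_i]+H\Delta_i+\frac1T,\\
\omega_\tau=\sum_i\big(8A_i[b_i]+18H^2\xi_i\big).
\end{gather*}

\begin{lemma}\label{lem:count}
For each epoch, with probability at least $1-2e^{-\iota}$, its full plans satisfy
\[
\sum_\tau\omega_\tau\lesssim H^3\iota^3\big(N\sqrt{SW/\rho}+NS^2/\rho+W\Delta\big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:count}.

\subsection{Upper Bound on the Regret of One Plan}
\begin{lemma}\label{lem:plan}
Let $Y_\tau$ be the regret incurred while the plan made at $\tau$ is played. If this plan is full and accurate, then
\[
\E[Y_\tau\mid\cF_\tau]\le L\omega_\tau+\rho\kappa NH^2\qquad\text{and}\qquad\mathrm{ex}_\tau\le\sqrt S\,\omega_\tau .
\]
\end{lemma}
The proof is in Appendix~\ref{app:plan}. Summing over plans and epochs gives Theorem~\ref{thm:up}.

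\section{Limitations}
The regret~\eqref{eq:reg} is a Lagrangian criterion, and we give no guarantee under a hard per-step budget. By Remark~\ref{rem:cap}, that would require a different benchmark. Our factor $H^4$ is not optimized, and it can exceed the factor $H^2(1+U_\lambda)/p_{\min}$ in~\cite{hung}. Optimality is in the worst case over $K$, and better rates may hold when $K\ll N$. The dependence on $S$ is shown to be optimal only when $S\varepsilon$ is bounded.

\section{Conclusion}
The minimax Lagrangian regret of non-stationary RMABs is governed by how far the optimal multiplier moves with the state. If it does not move, the rate in $B$ and $T$ is $B^{1/3}T^{2/3}+\sqrt T$. If it does, the learner must pay to test its plans, and the rate rises to $B^{1/4}T^{3/4}+T^{2/3}$. An optimistic linear program with randomized holding is optimal across this range, and its need to know $B$ cannot be removed.

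\appendix
\section{Useful Lemmas}\label{app:useful}

\begin{lemma}\label{lem:chern}
Let $Z_1,\dots,Z_n\in[0,M]$ be adapted to a filtration, with conditional means $m_1,\dots,m_n$. Each of the following holds with probability at least $1-e^{-\iota}$:
\[
\sum_jZ_j\le2\sum_jm_j+M\iota,\qquad\qquad\sum_jm_j\le2\sum_jZ_j+2M\iota .
\]
\end{lemma}
\begin{proof}
Scale to $M=1$. By convexity, the conditional means of $e^{Z_j}$ and $e^{-Z_j}$ are at most $e^{2m_j}$ and $e^{-m_j/2}$. Apply Markov's inequality to $\exp\sum_j(Z_j-2m_j)$ and to $\exp\sum_j(m_j/2-Z_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
The all-passive policy has a value $u\in[0,H]$ that does not depend on $\lambda$, and $R_i-\lambda a\le1$. So $v^\lambda_{t,i}\in[0,H]$. It is a maximum of affine functions of $\lambda$ with slopes in $[-H,0]$, hence non-increasing and $H$-Lipschitz. For $\lambda\ge H$,
\[
R_i(s,1)-\lambda+\gamma P_{t,i}u(s,1)\le1-H+\gamma H=0\le u(s).
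\]
Thus $u$ solves the Bellman optimality equation, and $v^\lambda_{t,i}=u$. Consequently $D_t(\bs,\lambda)=\lambda KH+\sum_iv^\lambda_{t,i}(s_i)$ is strictly increasing on $[H,\infty)$, so $\lambda^*_t(\bs)\le H$.

For $\lambda\le H$ we have $g^\lambda_{t,i}\le H+\lambda\le2H$, and~\eqref{eq:gap} is~\eqref{eq:tele} applied to $v^\lambda_{t,i}$. Each summand of $X_t$ is the difference of two non-increasing $H$-Lipschitz functions of $\lambda$, so it is $H$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Fix an epoch, an arm $i$, a pair $(s,a)$ and $n\in[T]$. Consider the first $n$ visits to $(s,a)$ in the epoch, if there are that many. Let $\hat p$ be the empirical law of the next state, and $\bar p$ the average of the true laws at those visits. For a fixed $u$, the quantity $n(\hat p-\bar p)u$ is a sum of $n$ martingale differences, padded with zeros if visits are missing. We use three bounds.

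(i) Fix $t$ in the epoch and $\lambda$ in the grid $\{j/(4T):0\le j\le\lceil4TH\rceil\}$, which has at most $6TH$ points. By the Azuma--Hoeffding inequality, $|(\hat p-\bar p)v^\lambda_{t,i}|\le H\sqrt{\iota/(2n)}$ except with probability $2e^{-\iota}$. By Lemma~\ref{lem:mult}, rounding any $\lambda\ge0$ down to the grid changes the left side by at most $H/(4T)$. So the grid bounds imply $|(\hat p-\bar p)v^\lambda_{t,i}|\le H\sqrt{\iota/n}$ for all $\lambda\ge0$.

(ii) A Bernoulli$(p)$ variable $Z$ satisfies $\E e^{\theta(Z-p)}\le e^{\theta^2p}$ for $|\theta|\le1$. Take $\theta=\pm1/(2L)$ and apply Markov's inequality to the resulting supermartingale. For each $s'$, this gives $|\hat p(s')-\bar p(s')|\le\bar p(s')/(2L)+2L\iota/n$ except with probability $2e^{-\iota}$.

(iii) Apply Azuma--Hoeffding to every subset of $\cS$. The total variation distance between $\hat p$ and $\bar p$ is then at most $\sqrt{S\iota/n}$, except with probability $2^Se^{-2S\iota}\le e^{-\iota}$.

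By a union bound, the total failure probability is at most $(24NSHT^3+4NS^2T^2+2NST^2)e^{-\iota}\le3\delta/4$. For $t$ in the epoch we have $\|\bar p-P_{t,i}(\cdot|s,a)\|_1\le\Delta_i$. Hence $|\bar pu-P_{t,i}u(s,a)|\le\|u\|_\infty\Delta_i/2$ for $u\ge0$. Combining this with (i)--(iii) gives~\eqref{eq:c1}--\eqref{eq:c3}. When the minimum defining $b$ or $\psi$ equals $1$, as it does for $n=0$, the corresponding inequality is trivial.
\end{proof}

\begin{lemma}[Change of model]\label{lem:change}
Let the plan at $\tau$ be full and accurate, and let $0\le f\le F$. Then
\[
\textup{(a)}\quad\hat J_i[f]\le2A_i[f]+2FH\xi_i,\qquad\qquad\textup{(b)}\quad A_i[f]\le2\hat J_i[f]+2FH\xi_i .
\]
\textup{(c)} Follow $\sigma_i$ from $s_{\tau,i}$ under any infinite sequence of kernels $P_{t,i}$ taken from the epoch. The expected discounted sum of $f$ is at most $A_i[f]+FH\xi_i$.
\end{lemma}
\begin{proof}
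Condition on $\cF_\tau$ and let $u=J^{\sigma_i}_{\hat P_{\tau,i}}[f]$, so that $0\le u\le FH$. Put
\[
u_h=\E u(\tilde s_{h,i}),\qquad f_h=\E f(\tilde s_{h,i},\tilde a_{h,i}),\qquad c_h=FH\big(\E\psi_i(\tilde s_{h,i},\tilde a_{h,i})+\Delta_i\big).
\]
Then $u_0=\hat J_i[f]$. For $h<L$, the Bellman equation for $u$ and~\eqref{eq:c2} with $t=\tau+h$ give
\[
f_h-c_h+\gamma\big(1-\tfrac1{2L}\big)u_{h+1}\ \le\ u_h\ \le\ f_h+c_h+\gamma\big(1+\tfrac1{2L}\big)u_{h+1}.
\]
Note that $\sum_{h<L}\gamma^hc_h+\gamma^Lu_L\le FH\xi_i$. Iterating the upper bound and using $(1+\frac1{2L})^L\le2$ proves (a). Iterating the lower bound and using $\frac12\le(1-\frac1{2L})^h\le1$ and $u_L\ge0$ gives $u_0\ge\frac12A_i[f]-FH\xi_i$, which is (b).

For (c), couple the two trajectories step by step. At step $h<L$ they differ with probability at most $h\Delta_i/2$. The discounted sum therefore exceeds $A_i[f]$ by at most $F\Delta_i\sum_hh\gamma^h+FH\gamma^L\le FH\xi_i$.
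\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
Let $\phi(n)=8b(n)+18H^2\psi(n)$, a non-increasing function bounded by $26H^2$. Let $w_\tau=\sum_iA_i[\phi\circ n_{\tau,i}]$, so that $\omega_\tau=w_\tau+18H^2(H\Delta+N/T)$. For each full plan define
\[
Z_\tau=\zeta_\tau\sum_{h<G_\tau}\sum_i\phi\big(n_{\tau,i}(s_{\tau+h,i},a_{\tau+h,i})\big)\in[0,26NH^2L].
\]
The pair $(\zeta_\tau,G_\tau)$ is drawn independently of the randomness in actions and transitions. Hence $\E[Z_\tau\mid\cF_\tau]=\rho w_\tau$ and $\E[\zeta_\tau G_\tau\mid\cF_\tau]\le\rho H$. List the full plans of the epoch in order and pad the list with zeros to length $W$. By Lemma~\ref{lem:chern}, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:two}
W':=\sum_\tau\zeta_\tau G_\tau\le2\rho HW+L\iota,\qquad\rho\sum_\tau w_\tau\le2\sum_\tau Z_\tau+52NH^2L\iota .
\end{equation}

Fix $i$ and $(s,a)$, and suppose arm $i$ visits $(s,a)$ in $m$ of the $W'$ held steps. A plan lasts at most $L$ steps. So at the $j$-th of these visits, the count at the planning time was at least $(j-L)_+$. The contribution of this pair to $\sum_\tau Z_\tau$ is therefore at most
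\[
L\phi(0)+\sum_{j=1}^m\phi(j)\le26H^2L+16H\sqrt{\iota m}+36H^2LS\iota(1+\log T).
\]
Sum over the $2S$ pairs with the Cauchy--Schwarz inequality, and then over the arms:
\[
\sum_\tau Z_\tau\lesssim N\big(H\sqrt{SW'\iota}+H^2LS^2\iota^2\big).
\]
With~\eqref{eq:two} and $L\le H\iota$, this gives $\sum_\tau w_\tau\lesssim H^3\iota^3N(\sqrt{SW/\rho}+S^2/\rho)$. The remaining part of $\sum_\tau\omega_\tau$ is at most $18H^3W\Delta+18H^2N$.\qed

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
Condition on $\cF_\tau$ and write $\tilde\bs_h=(\tilde s_{h,i})_i$. Fix $h<L$ and put $t=\tau+h$, $\mu_h=\lambda^*_t(\bs_\tau)$ and $g_i=g^{\mu_h}_{t,i}\in[0,2H]$. These quantities are $\cF_\tau$-measurable.

Run each $\sigma_i$ from $s_{\tau,i}$, using the true kernels for the first $h$ transitions and $P_{t,i}$ afterwards. By~\eqref{eq:gap}, $\gamma^h\E X_t(\sigma,\tilde\bs_h,\mu_h)$ is the expected discounted sum of the gaps $g_i$ from step $h$ onward, added over the arms. Gaps are non-negative, so including the earlier steps can only increase it. Therefore
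\begin{align*}
\gamma^h\E X_t(\sigma,\tilde\bs_h,\mu_h)&\le\sum_i\big(A_i[g_i]+2H^2\xi_i\big)&&\text{by Lemma~\ref{lem:change}(c)}\\
&\le\sum_i\big(2\hat J_i[g_i]+6H^2\xi_i\big)&&\text{by Lemma~\ref{lem:change}(b)}\\
&\le\sum_i\big(4\hat J_i[b_i]+10H^2\xi_i\big)&&\text{by Lemma~\ref{lem:sub} and }\Delta_i\le\xi_i\\
&\le\sum_i\big(8A_i[b_i]+18H^2\xi_i\big)=\omega_\tau&&\text{by Lemma~\ref{lem:change}(a).}
\end{align*}
The regret at time $t$ uses $\lambda^*_t(\tilde\bs_h)$ in place of $\mu_h$. The two agree for $h=0$. For $h\ge1$ they differ by at most $\kappa$, and the plan is still in force with probability $\rho\gamma^h$. The Lipschitz bound of Lemma~\ref{lem:mult} now gives
\[
\E Y_\tau\le\sum_{h<L}\gamma^h\E X_{\tau+h}(\sigma,\tilde\bs_h,\mu_h)+\sum_{h\ge1}\rho\gamma^hNH\kappa\le L\omega_\tau+\rho\kappa NH^2 .
\]

For the excess, let $u_i=J^{\sigma_i}_{\hat P_{\tau,i}}[a]\in[0,H]$. Feasibility means $\sum_iu_i(s_{\tau,i})\le KH$. By~\eqref{eq:tele} and the Bellman equation for $u_i$,
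\[
J^{\sigma_i}_{P_{\tau,i}}[a]-u_i=\gamma J^{\sigma_i}_{P_{\tau,i}}\big[(P_{\tau,i}-\hat P_{\tau,i})u_i\big].
\]
By~\eqref{eq:c3} and Lemma~\ref{lem:change}(c), the right side at $s_{\tau,i}$ is at most $\sqrt S(A_i[b_i]+H^2\xi_i)+H^2\Delta_i$. The sum over $i$ is at most $\sqrt S\,\omega_\tau$.\qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Fix an epoch. Plans that are not full occupy at most $L$ steps. They contribute at most $2NH^2L$ to the regret and at most $NHL$ to the excess. For full plans $Y_\tau\in[0,2NH^2L]$, so Lemma~\ref{lem:chern} gives, with probability at least $1-e^{-\iota}$,
\[
\sum_\tau Y_\tau\le2\sum_\tau\E[Y_\tau\mid\cF_\tau]+2NH^2L\iota .
\]
Assume this event and the event of Lemma~\ref{lem:count} in every epoch, together with the event of Lemma~\ref{lem:good}. The total failure probability is at most $3Te^{-\iota}+3\delta/4\le\delta$. By Lemmas~\ref{lem:count} and~\ref{lem:plan} and $L\le H\iota$, the regret of the epoch is
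\[
\lesssim H^2\rho\kappa NW+H^4\iota^4\big(N\sqrt{SW/\rho}+NS^2/\rho+W\Delta\big).
\]
Its total excess is $\lesssim H^3\iota^3\sqrt S$ times the same bracket. There are at most $2T/W$ epochs, and their values of $\Delta$ sum to at most $B$. This proves the first two bounds.

For the stated parameters, \eqref{eq:eps} and $\varepsilon\le1$ give
\[
\frac S{\rho\varepsilon^2}=\max\Big\{\frac S{\varepsilon^2},\frac{\kappa S}{\varepsilon^3}\Big\}\in[1,T].
\]
So $W\le T$ and $W\le2S/(\rho\varepsilon^2)$. By~\eqref{eq:eps} again, $WB\le2NT\varepsilon$. Finally $\rho\kappa\le\varepsilon$ and $S/(\rho W)\le\varepsilon^2$, which yields the last bound.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
\paragraph{The instance.} Let $m=S-3\ge S/4$, and set
\[
\eta=\frac{\min\{1,\varepsilon\}}{16},\qquad\ell=\max\Big\{\frac m{32\eta^2},\frac{m\kappa}{64\eta^3}\Big\}\ge8 .
\]
There are $N'=\lfloor(1-\gamma)K\rfloor\ge(1-\gamma)K/2$ \emph{learning} arms and $3K-N'$ \emph{pricing} arms. Any remaining arms have zero reward.

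The states are $o,y_1,\dots,y_m,z_0,z_1$, and all arms start at $o$. An arm moves from $o$ to a uniformly random $y_j$, then to $z_0$ or $z_1$ with equal probability, and then back to $o$. We call these three steps a cycle. There is one exception: a learning arm activated at $y_j$ moves to $z_1$ with probability $\frac12+\theta\eta$, for a sign $\theta$. A learning arm earns $1$ at $z_1$. A pricing arm earns $\kappa$ when activated at any $y_j$. All other rewards are $0$.

Group the $\lfloor T/3\rfloor$ cycles into blocks of $\lfloor\ell\rfloor$ cycles, the last possibly shorter. Leftover steps keep the last kernel. Draw an independent uniform sign $\theta_u$ for each triple $u=(k,i,j)$ of a block, a learning arm and an index $j\in[m]$. All non-zero transition probabilities are at least $\min\{1/m,7/16\}\ge1/S$.

\paragraph{Variation.} We have $\ell\ge\max\{S/(128\eta^2),\kappa S/(256\eta^3)\}$ and $\eta\le\varepsilon/16$. If the second or fourth term attains the maximum in~\eqref{eq:eps}, then $\ell\ge T$. There is then one block, and the variation is $0$. Otherwise $\ell\ge\eta NT/B$. There are at most $2T/(3\ell)$ block boundaries, each costing at most $4\eta N'\le4\eta N/3$. The variation is thus at most $\eta NT/\ell\le B$.

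\paragraph{Multipliers.} Let $\Gamma=1+\gamma+\gamma^2$, so that $H=\Gamma/(1-\gamma^3)$. Only actions at the states $y_j$ affect rewards or transitions, and their effect ends with the cycle. Activation there gains $\kappa-\lambda$ for a pricing arm and $\gamma\theta\eta-\lambda$ for a learning arm. Given any joint state $\bs$, let $d_i\in\{0,1,2\}$ be the number of steps until arm $i$ is at some $y_j$. Up to a term that does not depend on $\lambda$,
\[
(1-\gamma^3)D_t(\bs,\lambda)=\lambda K\Gamma+\sum_{i\text{ pricing}}\gamma^{d_i}(\kappa-\lambda)_++\sum_{i\text{ learning}}c_i(\gamma\eta-\lambda)_+,
\]
where $c_i\in[0,\gamma^{d_i}]$ does not depend on $\lambda$. Consider the slope of the right side.
\begin{itemize}
\item For $\lambda>\kappa$ it is at least $K\Gamma-N'>0$. So all minimizers lie in $[0,\kappa]$, and the spread is at most $\kappa$.
\item At the first step of a cycle, all $d_i=1$. The slope is at least $K\Gamma-3K\gamma=K(1-\gamma)^2>0$, so $\lambda^*_t(\bs_t)=0$.
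\item At the second step, all $d_i=0$. For $\lambda<\kappa$ the slope is at most $K\Gamma-3K+N'=N'-(1-\gamma)(2+\gamma)K<0$, so $\lambda^*_t(\bs_t)=\kappa$.
\end{itemize}

\paragraph{Two charges for each sign.} Fix $u=(k,i,j)$, and let block $k$ have $\ell_k\le\ell$ cycles. Call an action at $y_j$ \emph{wrong} if it is passive when $\theta_u=1$, or active when $\theta_u=-1$. Let $n_u$ count the activations of arm $i$ at $y_j$ in block $k$. Then $\E n_u\le\ell/m$.

At the first step $t$ of a cycle, the wrong action has gap $\gamma\eta$. The next state is $y_j$ with probability $1/m$, so~\eqref{eq:gap} contains the term $(\gamma^2\eta/m)\,\pi_{t,i}(\text{wrong}\,|\,y_j)$. At the second step, activation has gap at least $(\kappa-\eta)_+$. All terms of~\eqref{eq:gap} are non-negative, and different triples use different terms. Hence $\E\,\Reg(T)\ge\sum_uC_u$, where
\[
C_u=\frac{\gamma^2\eta}m\sum_t\E\,\pi_{t,i}(\text{wrong}\,|\,y_j)+(\kappa-\eta)_+\,\E n_u
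\]
and $t$ runs over the first steps of the cycles in block $k$.

\paragraph{Testing.} We use Assouad's argument. Let $\mathbb P_\pm$ be the joint law of the other signs and the whole history, including the learner's randomness, given $\theta_u=\pm1$. The two laws differ only in the transitions counted by $n_u$. Each such transition has Kullback--Leibler divergence $2\eta\log\frac{1+2\eta}{1-2\eta}\le16\eta^2$. The chain rule and Pinsker's inequality, averaged over the two directions, give $\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le8\eta^2\,\E n_u$.

If $\E n_u\le1/(32\eta^2)$, then $\mathrm{TV}\le\frac12$. So $\E\,\pi_{t,i}(\text{wrong}\,|\,y_j)\ge\frac12(1-\mathrm{TV})\ge\frac14$, and $C_u\ge\gamma^2\eta\ell_k/(4m)$.

Otherwise $\ell/m\ge\E n_u>1/(32\eta^2)$. This forces $\kappa>2\eta$ and $\ell=m\kappa/(64\eta^3)$. Then $C_u\ge\kappa/(64\eta^2)=\eta\ell/m$.

In both cases $C_u\ge\gamma^2\eta\ell_k/(4m)$. Summing over $u$ gives
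\[
\E\,\Reg(T)\ge\tfrac14\gamma^2\eta N'\lfloor T/3\rfloor\gtrsim\gamma^2(1-\gamma)NT\min\{1,\varepsilon\}.
\]
This is an average over the signs, so some fixed choice of signs gives at least as much.\qed

\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}
\paragraph{The instances.} Put $\nu=8r/\gamma$, $q=12k\nu/T$ and $\ell=\lfloor2T/B_r\rfloor$. Since $B_r=6k(4\nu)^{1+1/k}\le T$, we have
\[
q\le\tfrac12,\qquad\ell\ge T/B_r,\qquad(q\ell)^k\le\frac1{4\nu}.
\]
All arms but one have zero reward and never move. The remaining arm has states $o,z_0,z_1,w_1,\dots,w_k$ and starts at $o$. Its reward is $1$ at $z_1$, $0$ at $z_0$ and $\frac12$ elsewhere.

The passive action keeps the arm at $o$. Activation at $o$, which we call a \emph{probe}, leads to $z_1$ with probability $p_t$ and to $z_0$ otherwise. Actions have no effect elsewhere. Both $z_0$ and $z_1$ lead to $w_1$. From $w_j$ the arm advances to $w_{j+1}$ with probability $q$ and otherwise stays, where $w_{k+1}=o$.

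In world $0$, $p_t=3/8$ for all $t$. In world $1$, time is cut into blocks of $\ell$ steps. On each block $p_t$ is constant, drawn independently and uniformly from $\{1/8,5/8\}$. Every draw has variation at most $T/\ell\le B_r$.

For $\lambda>0$, an optimal policy activates only to probe, and so never twice in a row. Its discounted number of activations is less than $KH$. Thus $D_t(\bs,\cdot)$ is strictly increasing, all multipliers are $0$, and the spread is $0$.

\paragraph{World $0$.} Here the optimal value at $o$ is $H/2$, and a probe has gap $\gamma/8$. By~\eqref{eq:gap}, the expected number of probes is at most $8r/\gamma=\nu$.

Each probe starts an excursion that lasts until the return to $o$. Independently of the past, its length is $2$ plus a sum of $k$ independent geometric variables of mean $1/q$. So its mean is at most $3k/q$, and it is at most $\ell$ with probability at most $(q\ell)^k$. The expected total time in excursions is therefore at most $3k\nu/q=T/4$. Let $F$ be the event that no excursion returns to $o$ in the block where it began. Then $\mathbb P_0(F)\ge1-\nu(q\ell)^k\ge3/4$.

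Let $Y$ count the steps at which the arm is passive at $o$ and no probe has yet occurred in the current block. On $F$, every step outside the excursions is counted. Hence $\E_0[Y\mathbf 1_F]\ge3T/4-T/4=T/2$.

\paragraph{World $1$.} A history in $F$ has at most one probe per block. The block parameters are independent with mean $3/8$, so after averaging over them such a history has the same likelihood in both worlds. Hence $\E_1Y\ge\E_0[Y\mathbf 1_F]\ge T/2$.

At a step counted by $Y$, nothing observed so far depends on the parameter of the current block. Given the history and the action, it equals $5/8$ with probability $\frac12$. In that case a single probe shows that the optimal value at $o$ is at least $H/2+\gamma/8$. The passive action then has gap at least $(1-\gamma)\gamma/8$. By~\eqref{eq:gap},
\[
\E_1\Reg(T)\ge\frac{\gamma(1-\gamma)}{16}\,\E_1Y\ge\frac{\gamma(1-\gamma)T}{32}.
\]
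Some fixed draw of the block parameters gives at least this much.\qed

\end{document}
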